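# On the Number of Retrainings in Learning with Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under concept drift a deployed model has to be replaced from time to time. Hinder, Vaquet, Brinkrolf and Hammer showed that this is unavoidable under *strong model drift*, that is, when no model performs well both before and after a change. Their converse needs a unique optimum, and their error-based criterion for retraining needs a constant optimal loss. We drop both assumptions and determine how many retrainings each strong model drift costs when the distribution may otherwise change at will.

For binary classification at accuracy $\varepsilon$, the cost is finite if and only if the class has finite Littlestone dimension $d$. It then equals $(r+o(1))\ln(1/\varepsilon)$, where the integer $r\le d$ is a combinatorial rank of the class. Randomization is essential: deterministic rules can need $\varepsilon^{-d+o(1)}$ retrainings. We also give an error-triggered learner that sees one example per step. If a stream of length $T$ consists of $K$ segments free of strong model drift, it has regret $O(\sqrt{KdT\ln T})$ and retrains $O(Kd\ln T)$ times, without knowing $K$. This number of retrainings cannot be improved in general.

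## 1 Introduction

Data collected over long periods rarely follow one distribution. Users change their habits, sensors degrade, and the noise in the labels rises and falls. Such changes are known as concept drift [2]. One speaks of virtual drift if the input distribution moves, and of real drift if the conditional distribution of the label does.

The standard response is to keep a model in service, monitor its interleaved test-train error (ITTE), and retrain when an alarm is raised. Every new model has to be validated and rolled out, so the number of replacements matters as well as the accuracy.

Hinder et al. [1] examined when retraining is justified. They distinguish *weak* model drift, where some optimal model stops being optimal, from *strong* model drift, where no model is good on both sides of the change. Only the latter would force a learner that knows the future to retrain. A real learner may have picked the wrong one among many good models, and then weak drift forces it to retrain too. The two notions agree if the loss determines the optimal model uniquely. This often fails in classification, because a distribution says nothing about the regions it does not visit.

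In this work we measure the gap between the two notions without that assumption. We ask how many retrainings are needed per strong model drift, and we answer this to first order for every binary class. The answer is independent of the length of the stream and of the amount of other drift. We then show that a logarithmic number of retrainings can be reached from the ITTE, even if the distribution and the optimal loss change at every step.

Section 2 fixes the setup, reviews earlier work and states the research questions. Section 3 gives the general bound (3.1), the exact constant for each class (3.2), the cost of deterministic and proper retraining (3.3), and the ITTE-based learner (3.4). Section 4 concludes. The proofs are collected in the appendix.

## 2 Problem Setup, Notation, and Related Work

### 2.1 Basic Notions of Learning Theory

Let $\mathcal X$ be countable, which avoids questions of measurability, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two functions. A *model* is any map $g:\mathcal X\to\{0,1\}$. It is *proper* if it lies in $\mathcal H$. Unless stated otherwise, $\ell$ is the 0-1 loss. For a distribution $\mathcal D$ on examples $z=(x,y)$ we write
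$$\mathcal L_{\mathcal D}(g)=\mathbb E_{\mathcal D}\,\ell(g,z),\qquad \mathcal L^*_{\mathcal D}=\inf_{h\in\mathcal H}\mathcal L_{\mathcal D}(h).$$

For $V\subseteq\mathcal H$ let $V_{x,y}=\{h\in V:h(x)=y\}$. The *Littlestone dimension* [3] is defined recursively. We put $d(\emptyset)=-1$ and $d(V)\ge0$ for $V\neq\emptyset$, and $d(V)\ge j+1$ iff $d(V_{x,0}),d(V_{x,1})\ge j$ for some $x$. Littlestone's standard optimal algorithm uses the model $g_V$ that predicts a label $y$ maximizing $d(V_{x,y})$. If $0\le d(V)<\infty$, then
$$g_V(x)\ne y\quad\Longrightarrow\quad d(V_{x,y})<d(V).\tag{1}$$

We write $d=d(\mathcal H)$, and $v\le d$ for the VC dimension. A set of examples is *realizable* if some $h\in\mathcal H$ classifies all of them correctly. The *dual Helly number* $k$ is the least integer such that every unrealizable set has an unrealizable subset of size at most $k$, and is infinite if there is no such integer [5]. The letter $c$ denotes universal constants.

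### 2.2 Model Drift along a Stream

A *stream* is a finite sequence of distributions $\mathcal D_1,\dots,\mathcal D_T$, fixed in advance. We write $\mathcal L_t$ and $\mathcal L_t^*$ for the losses at time $t$, and
$$\Delta_t(g)=\mathcal L_t(g)-\mathcal L_t^*$$
for the *excess loss*.

A *window* is a non-empty set of time points, equipped with the mean of its distributions. In the terminology of [1], an interval has *strong $\mathcal H$-model drift* if it contains two windows such that, for some positive constant, every $h\in\mathcal H$ has excess loss above that constant on at least one of them.

**Definition 1.** Let $\alpha\ge0$. An interval $I$ is *$\alpha$-consistent* if $\inf_{h\in\mathcal H}\max_{t\in I}\Delta_t(h)\le\alpha$. We denote by $K_\alpha$ the least number of $\alpha$-consistent intervals that partition the stream.

**Lemma 1.** *An interval is $0$-consistent if and only if it has no strong $\mathcal H$-model drift.*

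Thus $K_0-1$ counts the strong model drifts, and $K_\alpha-1$ counts those that matter at tolerance $\alpha$. Inside a consistent interval the marginal, the posterior and the optimal loss may all change at every step.

### 2.3 Related Work, Existing Methods, and Research Questions

Hinder et al. prove that strong model drift makes retraining profitable for every consistent learning algorithm, and that the converse holds if the optimum is unique [1, Theorem 2]. They also prove that a rise of the test error signals the need to retrain, provided the optimal loss is constant [1, Theorem 3]. Both results concern a single pair of windows.

Two special cases of our problem are classical. If every $\mathcal D_t$ is a point mass labeled by one $h\in\mathcal H$, then retrainings are mistakes, and $d$ of them suffice [3]. Proper learners for this case are studied in [6, 7]. If $\mathcal H$ is finite, one can follow a random model among those that have never failed, which costs about $\ln|\mathcal H|$ changes per segment, as in uniform metrical task systems [8]. Neither argument covers an infinite class with noisy labels.

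Online learning with few switches is well understood at its two extremes. For arbitrary loss sequences, order $\sqrt T$ switches are sufficient and necessary for regret of order $\sqrt T$ [9, 10, 11]; see [14] for moving comparators. For i.i.d. losses, $O(\ln\ln T)$ switches suffice [12]. Intermediate results for bandits depend on a positive gap between the best action and the others [13]. Changes of the best action are used to measure non-stationarity in [16], where switching is free. The work [15] limits the number of distinct experts used, which does not limit the number of switches. For the streams considered here, the best guarantee we know of at near-optimal regret is the adversarial one, with order $\sqrt T$ switches.

We borrow several tools: lazy resampling from decreasing weights [10], experts that guess when to correct or restart a learner [4, 22], the cumulative sum test [18], and the aggregation rule of [19]. The random elimination in our lower bounds goes back to [8].

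We address the following questions.

1. For which classes does strong model drift control the number of retrainings, and at what rate?
2. Are the usual retraining rules, which are deterministic and proper, good enough?
3. Can the ITTE trigger the right retrainings when the optimal loss is unknown and changing?

## 3 Theoretical Analysis

In Sections 3.1–3.3 the learner is shown the current distribution. This separates the choice of a durable model from statistical estimation. In Section 3.4 it sees one example per step. Table 1 gives an overview.

| Setting | Every class | Worst class of dimension $d$ |
|---|---|---|
| Randomized | $(r+o(1))\ln\frac1\varepsilon$ if $d<\infty$, otherwise infinite | $(1+o(1))\,d\ln\frac1\varepsilon$ |
| Deterministic | finite iff $d<\infty$ | $\varepsilon^{-d+o(1)}$ |
| Proper | finite iff $d,k<\infty$ | infinite |
| One example per step | between $d/4$ and $O(d\ln T)$ if $d<\infty$ | $\Theta(d\ln T)$ |

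*Table 1: Retrainings per consistent interval, as $\varepsilon\to0$ or $T\to\infty$.*

### 3.1 Retraining as a Consequence of Strong Model Drift

**Definition 2.** Let $\alpha\ge0$ and $0<\varepsilon<1$. A model $g$ is *stale* at time $t$ if $\Delta_t(g)>\alpha+\varepsilon$.

A *policy* starts with a model $g_0$ and, after seeing $\mathcal D_1,\dots,\mathcal D_t$, deploys a model $g_t$ that is not stale. It may be randomized, and it does not know $T$. Its number of *retrainings* is $N=|\{t:g_t\ne g_{t-1}\}|$.

The *retraining ratio* $\rho(\varepsilon)$ is the infimum of all $a$ such that for every $\alpha\geq 0$ some policy satisfies $\mathbb EN\le aK_\alpha$ on all streams. We write $\rho_{\rm det}$ and $\rho_{\rm prop}$ if only deterministic policies, or only proper models, are allowed.

Suppose that $g_V$ is stale and that $h\in V$ is a model that will remain good. Then a random mistake of $g_V$ is classified correctly by $h$ with probability at least about $\varepsilon$. Restricting $V$ to that example lowers its dimension, but it will usually discard $h$. The policy below therefore keeps all possible corrections as a weighted population and follows one random member.

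> **Algorithm 1.** Let $\beta=1/(2+\ln(1/\varepsilon))$. Keep weights $w$ on subclasses of $\mathcal H$ and a followed class $V^\circ$. At time $t$:
>
> 1. If $t=1$, or the interval from the last reset to $t$ is not $\alpha$-consistent, *reset*: let $w$ be the unit mass on $\mathcal H$, and let $V^\circ=\mathcal H$.
> 2. Define a random *move*. If $g_V$ is not stale, $V$ stays. Otherwise $V$ is killed with probability $1-\beta$. If it is not killed, it draws $(x,y)\sim\mathcal D_t$ conditioned on $g_V(x)\neq y$ and becomes $V_{x,y}$. Empty classes are killed.
> 3. While some class of positive weight has a stale model, replace $w$ by its image under the move, discarding the killed mass, and apply the move to $V^\circ$. If $V^\circ$ is killed, redraw it in proportion to the new weights.
> 4. Deploy $g_{V^\circ}$.

Put $\lambda(\varepsilon)=\ln\frac1\varepsilon+\ln\big(2+\ln\frac1\varepsilon\big)+2$.

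**Theorem 1.** *For every class and every $0<\varepsilon<1$,*
$$d/2\;\le\;\rho(\varepsilon)\;\le\;1+d\,\lambda(\varepsilon).$$
*In particular, $\rho(\varepsilon)$ is finite if and only if $d$ is. The lower bound holds already for $\alpha=0$, purely virtual drift, and optimal loss zero.*

If virtual drift is restricted, the finite-class argument applies to a cover, and the VC dimension takes over.

**Proposition 1.** *Suppose that all input marginals are at most $\kappa\mu$, for a known distribution $\mu$ and a known $\kappa\ge1$. Then a proper policy achieves $\mathbb EN\le c\,v\ln(2\kappa/\varepsilon)\,K_\alpha$.*

For linear classifiers on $\mathbb Q^p$ we have $v=p+1$ and $d=\infty$. Purely real drift therefore costs $O(p\ln(2/\varepsilon))$ retrainings per consistent interval. Purely virtual drift can force arbitrarily many, although one model is perfect throughout.

### 3.2 The Exact Cost for a Given Class

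The Littlestone dimension counts two-way decisions. The coefficient of $\ln(1/\varepsilon)$ counts only decisions with arbitrarily many alternatives.

**Definition 3.** A finite decision tree whose nodes ask for values $h(x)$ partitions a class $V$ into *leaf classes*. For $q\ge2$ put $d_q(\emptyset)=-1$ and $d_q(V)\ge0$ for $V\ne\emptyset$. Let $d_q(V)\ge j+1$ iff some decision tree has at least $q$ leaf classes with $d_q\ge j$. The *rank* of $\mathcal H$ is $r=\min_q d_q(\mathcal H)$.

The number $d_q(V)$ is non-decreasing in $V$ and non-increasing in $q$. The tree can be taken to have exactly $q$ leaves: keep only the nodes at which the paths to the $q$ chosen leaves branch. Hence $d_2=d$ and $r\le d$. The rank is a finitary form of Shelah's local rank; compare [17].

We have $r=0$ exactly for finite classes. The indicators of all sets of size at most $j$ in an infinite domain have $r=d=j$. Adding finitely many freely labeled points raises $d$ and leaves $r$ unchanged.

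**Theorem 2.** *Let $d<\infty$. As $\varepsilon\to0$,*
$$r\ln\tfrac1\varepsilon-O(1)\;\le\;\rho(\varepsilon)\;\le\;r\ln\tfrac1\varepsilon+r\ln\ln\tfrac1\varepsilon+O(1),$$
*where the constants depend only on $\mathcal H$. Thus $\rho(\varepsilon)/\ln(1/\varepsilon)$ converges to the integer $r$.*

There are therefore three regimes. The cost of a strong model drift is bounded for finite classes, logarithmic in $1/\varepsilon$ for infinite classes of finite Littlestone dimension, and infinite otherwise.

### 3.3 Deterministic and Proper Retraining

Algorithm 1 is randomized and may leave $\mathcal H$. Both features are needed.

Let $\mathcal T_d$ be the following class. Its inputs are the strings over $\mathbb N$ of length at most $d$. For each string $a$ of length $d$ it contains the model $h_a$ with $h_a(x)=1$ iff $x$ is a prefix of $a$.

**Theorem 3.**

1. *The class $\mathcal T_d$ has VC dimension $1$, and Littlestone dimension and rank $d$. For $\varepsilon\le1/4$ it satisfies, already with $\alpha=0$,*
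$$\rho(\varepsilon)\ge d\ln(1/\varepsilon-2)-1,\qquad \rho_{\rm det}(\varepsilon)\ge(1/\varepsilon-2)^d-1.$$
2. *Every class with $d<\infty$ satisfies $\rho_{\rm det}(\varepsilon)\le\big(c\,v\,\varepsilon^{-1}\ln(2/\varepsilon)\big)^d$.*
3. *Every infinite class satisfies $\rho_{\rm det}(\varepsilon)=\Omega(1/\varepsilon)$, with a constant depending on the class.*

So randomization gives an exponential saving on every infinite class of finite Littlestone dimension. The deterministic lower bounds also apply to randomized policies if the stream may react to the deployed model.

**Theorem 4.** *The ratio $\rho_{\rm prop}(\varepsilon)$ is finite if and only if $d$ and $k$ are both finite. In that case*
$$\rho_{\rm prop}(\varepsilon)\le1+d\,\lambda(\min\{\varepsilon,1/k\}).$$

The same two parameters govern deterministic proper learning in the noise-free case [6]. The classes $\mathcal T_d$ have $k=\infty$. Hence no rule that retrains by empirical risk minimization has a finite ratio on them, whatever training window and tie-breaking it uses.

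### 3.4 Interleaved Test-Train Error as Trigger for Retraining

Now the learner commits to $g_t$ and then sees a single example $Z_t=(X_t,Y_t)\sim\mathcal D_t$. The examples are independent. The learner knows $T\ge2$ and nothing else about the stream. We measure its accuracy by the regret on its worst interval,
$$R=\mathbb E\max_I\sum_{t\in I}\Delta_t(g_t),$$
where the empty interval is allowed. This is at least the usual dynamic regret.

To cover gradual drift as well, we compare with an arbitrary fixed sequence $h_1,\dots,h_T\in\mathcal H$ that has $K$ constant pieces. Put
$$\Gamma=K(d+1)\ln(3T),\qquad C=\sum_t\Delta_t(h_t).$$
By Definition 1, the choice $K=K_0$ allows $C$ to be arbitrarily small.

**Theorem 5.** *Let $d<\infty$. There is a learner such that, for every stream and every sequence $h_1,\dots,h_T$,*
$$R\le c\big(\sqrt{\Gamma T}+C\big),\qquad \mathbb EN\le c\big(\Gamma+C^2/T\big).$$
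*In particular, $R=O(\sqrt{K_0dT\ln T})$ and $\mathbb EN=O(K_0d\ln T)$.*

*For a finite class and an arbitrary loss with values in $[0,1]$, a proper learner satisfies the two displayed bounds with $\Gamma=K\ln(3|\mathcal H|T)$.*

The last statement includes regression and unsupervised problems. The learner has three parts.

**Candidates.** At each step the learner draws an auxiliary example $Z_t'=(X_t',Y_t')$, specified below. A *candidate* is a string $e\in\{0,1,2,3\}^T$. It holds a class $V$, initially $\mathcal H$, and uses the model $g_t^e=g_V$, where $g_\emptyset$ is arbitrary. After step $t$ it acts as follows.

- If $e_t=0$, it keeps $V$.
- If $e_t=1$ or $e_t=2$, it replaces $V$ by $V_{x,1-g_V(x)}$, with $x=X_t$ or $x=X'_t$ respectively.
- If $e_t=3$, it returns to $\mathcal H$.

Under the prior $p$, the symbols are independent and each non-zero symbol has probability $1/(3T)$.

**Baseline.** The ITTE has to be compared with a substitute for the unknown optimal loss. The loss of an ensemble of candidates is not suitable: it can fall below $\mathcal L_t^*$, and then even optimal models raise alarms. We therefore add the largest amount by which this could happen. The auxiliary example charges that correction back to the ensemble, in the spirit of the constraint reduction of [20].

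With $\eta$ ranging over $\{1/4,1/8,\dots\}$, define a distribution $\pi_t$ on candidates and its loss function $f_t$ by
$$\pi_t(e)\propto p(e)\sum_\eta\eta^2\prod_{s<t}\big(1+\eta\gamma_s(e)\big),\qquad f_t(z)=\sum_e\pi_t(e)\,\ell(g_t^e,z).$$
Let $\delta_t=\sup_Q(\mathcal L^*_Q-\mathbb E_Qf_t)$, where $Q$ ranges over all distributions. Draw $Z'_t$ from a distribution $Q_t$ that attains this supremum up to $1/T$. Then set
$$b_t=f_t(Z_t)+\delta_t,\qquad \gamma_t(e)=f_t(Z_t)-f_t(Z'_t)-\ell(g_t^e,Z_t)+\ell(g^e_t,Z'_t).$$

**Lemma 2.** *Let $\bar b_t$ be the conditional expectation of $b_t$ given the past. Then $\bar b_t\ge\mathcal L_t^*$ for all $t$, and*
$$\mathbb E\sum_t(\bar b_t-\mathcal L_t^*)\le C+28\sqrt{\Gamma T}.$$

**Detector.** Every candidate runs a cumulative sum test on its ITTE minus the baseline.

> **Algorithm 2.** Start with weights $w_1=p$, statistics $U_0(e)=0$, and a followed candidate $E_1\sim p$. At time $t$:
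>
> 1. Deploy $g_t^{E_t}$. Let $\Psi_t=4-\ln\sum_ew_t(e)$ and $B_t=4\sqrt{T/\Psi_t}$.
> 2. Observe $Z_t$. For each $e$ let $\xi_t(e)=\ell(g_t^e,Z_t)-b_t$.
> 3. If $U_{t-1}(e)+\xi_t(e)\ge B_t$, then $e$ *raises an alarm*: set $U_t(e)=0$ and $w_{t+1}(e)=w_t(e)/2$. Otherwise set $U_t(e)=\max\{0,U_{t-1}(e)+\xi_t(e)\}$ and $w_{t+1}(e)=w_t(e)$.
> 4. If $E_t$ raised an alarm, then with probability $1/2$ draw $E_{t+1}$ in proportion to $w_{t+1}$. In all other cases let $E_{t+1}=E_t$.

The next result shows how little room for improvement remains.

**Theorem 6.** *Let $Kd\le T$, and consider the streams of length $T$ with $K_0\le K$.*

1. *For every class, every learner has $R\ge\sqrt{KdT}/23$ on one of these streams. If it has $R\le T/8$ on all of them, then $\mathbb EN\ge Kd/4$ on one of them.*
2. *For $\mathcal T_d$ and any integer $R_0\ge1$, a learner with $R\le R_0$ on all of these streams has, on one of them,*
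$$\mathbb EN\ge Kd\Big(\frac14\ln\frac{T}{KdR_0}-2\Big).$$

*If instead $d=\infty$, every learner has $R\ge T/2$ on some stream with $K_0=1$.*

The regret in Theorem 5 is thus optimal for every class up to a factor $O(\sqrt{\ln T})$. For $Kd\le T^{1/4}$, the worst-case number of retrainings at this regret is $\Theta(Kd\ln T)$.

## 4 Discussion and Conclusion

Strong model drift was known to make retraining necessary. We proved a quantitative converse that needs neither a unique optimum nor a constant optimal loss. For classes of finite Littlestone dimension, and only for these, all other drift together costs a factor that is independent of the stream. We determined this factor to first order for every class.

For the design of stream learners, the results suggest two changes. The ITTE should be compared with a baseline that stays above the current optimal loss in expectation. The replacement model should be drawn at random in a way that remembers earlier failures.

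Our results count replacements of the deployed model and do not bound computation. The algorithms maintain exponentially many candidates, and we have not evaluated them empirically. We leave open whether efficient versions exist for specific classes, and whether the term $r\ln\ln(1/\varepsilon)$ in Theorem 2 and the factor $\sqrt{\ln T}$ in the regret are needed.

## Appendix: Proofs

### A.1 Two Tools

We write $|w|$ for total mass and $H_n=\sum_{i\le n}1/i\ge\ln(n+1)$.

**Lemma 3** (lazy resampling, cf. [10]). *Let $w$ be a finite measure on a countable set, and let $w'\ne0$ be its image under a random move that may kill states. Draw a state from $w/|w|$, move it, and redraw it from $w'/|w'|$ if it is killed. The result has law $w'/|w'|$. The probability of being killed is $1-|w'|/|w|\le\ln(|w|/|w'|)$.*

*Proof.* The surviving mass is $|w'|$. A state $\sigma$ is therefore reached with probability
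$$\frac{w'(\sigma)}{|w|}+\Big(1-\frac{|w'|}{|w|}\Big)\frac{w'(\sigma)}{|w'|}=\frac{w'(\sigma)}{|w'|}.\qquad\square$$

Let $\alpha+\varepsilon<1$. A *trap of size $n\geq2$* consists of non-empty classes $V_1,\dots,V_n\subseteq\mathcal H$, examples $z_1,\dots,z_n$, and a finite set $\mathcal P$ of distributions, with two properties.

- (a) Every $h\in V_i$ has excess loss at most $\alpha$ on each $P\in\mathcal P$, and is correct on $z_j$ for all $j\ne i$.
- (b) Every allowed model that is correct on all of $z_1,\dots,z_n$ is stale on some $P\in\mathcal P$.

**Lemma 4.** *Given a trap, any stream can be extended by a random block on which every policy retrains at least $H_n-1$ times in expectation. Some $V_i$ survives the block, meaning that all its members have excess loss at most $\alpha$ throughout the block. For a deterministic policy, such a block can be chosen to force $n-1$ retrainings.*

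*Proof.* Let $i_1,\dots,i_n$ be a uniformly random permutation. The block has stages $j=1,\dots,n-1$. Stage $j$ presents all distributions in $\mathcal P$ and the point masses at $z_{i_1},\dots,z_{i_j}$. By (a), the class $V_{i_n}$ survives and each point mass has optimal loss zero.

Consider the model held before stage $j$. If it is stale on some $P\in\mathcal P$, or errs on one of $z_{i_1},\dots,z_{i_{j-1}}$, it must be replaced during the stage. Otherwise, by (b), it errs on one of the $n-j+1$ unused examples. Given the past, that example is $z_{i_j}$ with probability at least $1/(n-j+1)$. Summing over $j$ gives $H_n-1$.

If the model is known to the stream, as it is for a deterministic policy, choose $z_{i_j}$ to be such an example. $\square$

A lower bound for a random stream yields one for a fixed stream by averaging. Repeating the blocks gives the same cost per segment for any number of segments.

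### A.2 Proof of Lemma 1

**"Consistent $\Rightarrow$ no strong drift".** The optimal loss on a window $W$ is at least the mean of $\mathcal L_t^*$ over $W$. So the excess loss of $h$ on $W$ is at most $\max_{t\in I}\Delta_t(h)$, which can be made arbitrarily small.

**"No strong drift $\Rightarrow$ consistent".** Let $F(W)=\inf_h\sum_{t\in W}\mathcal L_t(h)$. For $t\notin W$, some models are arbitrarily close to optimal on both $W$ and $\{t\}$. Hence $F(W\cup\{t\})=F(W)+\mathcal L_t^*$. By induction $F(I)=\sum_{t\in I}\mathcal L_t^*$, that is, $\inf_h\sum_{t\in I}\Delta_t(h)=0$. All summands are non-negative, so $I$ is $0$-consistent. $\square$

### A.3 Proof of Theorem 1

**Upper bound.** For use in Theorem 2 we prove, for all $q\ge2$,
$$\rho(\varepsilon)\le1+d_q\,\lambda(\varepsilon)+2(d_q+1)\ln(q-1),\qquad d_q=d_q(\mathcal H)<\infty.\tag{2}$$
The case $q=2$ is the claim.

Call $V\ne\emptyset$ *irreducible* if no $x$ has $d_q(V_{x,0})=d_q(V_{x,1})=d_q(V)$. For such $V$, let $g_V(x)$ be a label maximizing $d_q(V_{x,y})$. Then (1) holds with $d_q$ in place of $d$.

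Every $V\neq\emptyset$ splits into at most $q-1$ irreducible parts with the same value of $d_q$. To see this, keep splitting reducible parts at a witnessing point. Reaching $q$ parts would give $d_q(V)\ge d_q(V)+1$.

Run Algorithm 1 on irreducible classes: whenever it would enter a class, it enters a uniformly chosen part of that class. For $q=2$ this changes nothing.

Consistency passes to subintervals, so the greedy resets divide the stream into $K_\alpha$ phases. Each pass of the loop lowers the largest value of $d_q$ among classes with stale models, so the loop terminates. The weights depend only on the stream.

Fix a phase and $0<\varepsilon'<\varepsilon$. Choose $h\in\mathcal H$ with $\Delta_t(h)\le\alpha+\varepsilon-\varepsilon'$ throughout the phase. Put $\theta=\beta\varepsilon'/(q-1)\le1$ and
$$\Phi=\sum_{V\ni h}w(V)\,\theta^{d_q(V)}.$$
If $h\in V$ and $g_V$ is stale, then
$$\mathcal D_t\{(x,y):h(x)=y\ne g_V(x)\}\ge\mathcal L_t(g_V)-\mathcal L_t(h)>\varepsilon'.$$
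So with probability at least $\theta$, the class $V$ moves to a class that contains $h$ and has smaller $d_q$. Hence $\Phi$ never decreases, and $|w|\ge\Phi\ge\theta^{d_q}/(q-1)$ throughout the phase.

By Lemma 3, $V^\circ$ always has law $w/|w|$, and its expected number of kills in the phase is at most $\ln((q-1)/\theta^{d_q})$. A class with a stale model is killed with probability at least $1-\beta$. Letting $\varepsilon'\to\varepsilon$, the expected number of passes in which $g_{V^\circ}$ is stale is at most
$$\frac{d_q\ln(1/(\beta\varepsilon))+(d_q+1)\ln(q-1)}{1-\beta}.$$
The deployed model changes only after such a pass or after the reset. Finally $\beta\le1/2$, and with $u=\ln(1/\varepsilon)$,
$$\frac{\ln(1/(\beta\varepsilon))}{1-\beta}=\big(u+\ln(u+2)\big)\Big(1+\frac1{u+1}\Big)\le\lambda(\varepsilon).$$
This proves (2).

**Lower bound.** For every finite $j\le d$ there is a complete decision tree of depth $j$ whose leaf classes are all non-empty. Follow a uniformly random path and present its examples as point masses. One $h\in\mathcal H$ labels them all, so $K_0=1$ and the drift is purely virtual. At each step the previous model is wrong with probability $1/2$. $\square$

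### A.4 Proof of Proposition 1

A class of VC dimension $v$ has, for every $\mu$ and $\tau\le1/2$, a $\tau$-cover $\mathcal H'\subseteq\mathcal H$ in $L^1(\mu)$ with $\ln|\mathcal H'|\le cv\ln(1/\tau)$ [21]. Take $\tau=\varepsilon/(2\kappa)$.

Use the phases of Algorithm 1. At a reset give every member of $\mathcal H'$ weight one. Kill members when they become stale, and follow one of them as in Lemma 3.

In each phase some $h$ has excess loss at most $\alpha+\varepsilon/2$ throughout. The loss of its neighbor in $\mathcal H'$ differs by at most $\kappa\tau=\varepsilon/2$, so that neighbor is never killed. A phase therefore costs at most $1+\ln|\mathcal H'|$ retrainings in expectation. $\square$

### A.5 Proof of Theorem 2

The upper bound is (2) for a $q$ with $d_q(\mathcal H)=r$. For the lower bound let $r\geq1$ and
$$s=2^{d+1},\qquad\alpha=s\varepsilon,\qquad n=\Big\lfloor\frac1{2(s+2)\varepsilon}\Big\rfloor.$$
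Take $\varepsilon$ so small that $2n\ge3s$. Then also $\alpha+\varepsilon<1$. We construct $r$ nested traps of size $n$.

**Step 1: a pigeonhole principle.** *If $d_{mq}(V)\ge j$ and $V$ is partitioned into $m$ parts, then some part has $d_q\ge j$.*

For $j=0$ this is clear. For the induction step, take a tree with $mq$ leaf classes that have $d_{mq}\ge j-1$. Each of them meets some part in a class with $d_q\ge j-1$. At least $q$ of them do so with the same part, and this part has $d_q\ge j$.

**Step 2: a regular configuration.** By Ramsey's theorem there is an $M$ with the following property. For any two-coloring of the pairs and any two-coloring of the $2s$-subsets of $\{1,\dots,M\}$, some $2n$ indices are monochromatic for both colorings.

Let $q\geq 2$ and $Q=2^Mq$, and suppose that $V\subseteq\mathcal H$ has $d_Q(V)\ge j+1$. A witnessing tree with exactly $Q$ leaves has a path of length at least $M$. Let $x_1,\dots,x_M$ be the first queries on this path. They are distinct, because all leaf classes are non-empty. Rename the labels at these points so that the path answers $0$ each time.

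The members of $V$ that leave the path at step $i$ form a class with $d_Q\ge j$. By Step 1, it has a subclass $V_i$ with $d_q(V_i)\ge j$ whose members all agree on $x_1,\dots,x_M$. They take the value $0$ on $x_1,\dots,x_{i-1}$ and $1$ on $x_i$.

Color a pair $i<l$ by the value of the members of $V_i$ at $x_l$. Color an increasing $2s$-tuple by whether some $h\in\mathcal H$ has the pattern $0^s1^s$ on it. Pass to $2n$ monochromatic indices and renumber them $1,\dots,2n$ in order.

We now use that $s$ distinct threshold patterns on an ordered set of points force Littlestone dimension at least $\log_2s>d$, by binary search.

- If all pairs had color $1$, the classes $V_i$ would give $2n\ge s$ such patterns.
- If all $2s$-tuples carried $0^s1^s$, the tuples $(x_{i+1},\dots,x_{i+2s})$ with $0\le i\le s$ would give $s+1$ such patterns on $x_{s+1},\dots,x_{2s}$.

Both are impossible. Hence, on $x_1,\dots,x_{2n}$, the members of $V_i$ equal $1$ exactly at $x_i$, and no $h\in\mathcal H$ contains $0^s1^s$ as a subsequence.

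**Step 3: the trap.** Use the classes $V_{n+1},\dots,V_{2n}$ and the examples $z_i=(x_{n+i},0)$. Let $P$ put mass $u$ on each of
$$(x_1,0),\dots,(x_n,0),\ (x_{n+1},1),\dots,(x_{2n},1).$$
Split the remaining mass evenly between the two labels of one point. That part contributes the same loss to every model.

Count errors on the $2n$ listed examples. The members of the trap classes make exactly $n-1$. No $h\in\mathcal H$ is correct on $s$ examples in each half, so each makes more than $n-s$. The minimum over $\mathcal H$ is therefore $n-1-a$ for an integer $0\le a<s$. A model that is correct on all $z_i$ makes at least $n$ errors.

So the members of the trap classes have excess loss $au$, and a model that is correct on all $z_i$ has excess loss at least $(a+1)u$. Choose $u=\alpha/a$ if $a\ge1$, and $u=(s+2)\varepsilon$ if $a=0$. In both cases
$$2nu\le1,\qquad au\le\alpha,\qquad(a+1)u>\alpha+\varepsilon.$$
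With $\mathcal P=\{P\}$, we have a trap of size $n$ whose classes lie in $V$ and have $d_q\ge j$.

**Step 4: nesting.** We have $d_Q(\mathcal H)\ge r$ for $Q=2^{Mr+1}$. Apply Steps 2 and 3 and Lemma 4, then repeat inside the surviving class, $r$ times in total. Any member of the last surviving class has excess loss at most $\alpha$ on the whole stream. Thus $K_\alpha=1$, while
$$\mathbb EN\ge r(H_n-1)\ge r\ln(1/\varepsilon)-O(1).\qquad\square$$

### A.6 Proof of Theorem 3

**Part 1: dimensions.** Two incomparable strings cannot both be positive, and a string cannot be positive while one of its prefixes is negative. Hence $v=1$.

Consider the learner that predicts $1$ exactly on the prefixes of the longest string known to be positive, initially the empty string. Every mistake lengthens this string, so the Littlestone dimension is at most $d$. Conversely, querying $q-1$ children of the empty string in turn gives $q$ leaf classes that each contain a copy of $\mathcal T_{d-1}$. By induction $d_q\ge d$ for all $q$.

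**Part 1: the trap.** Let $m=\lceil1/\varepsilon\rceil-2$ and $\alpha=0$. For $a\in\{1,\dots,m\}^d$ put $V_a=\{h_a\}$ and $z_a=(a,0)$. Let $\mathcal P$ contain the point mass on the empty string with label $1$. For every string $x$ over $\{1,\dots,m\}$ of length less than $d$, let it also contain the uniform distribution $P_x$ on
$$(x,0),\ (x1,1),\dots,(xm,1).$$

Every member of $\mathcal T_d$ errs on at least $m$ of these $m+1$ examples, and every $h_a$ in the trap errs on exactly $m$. This gives (a).

For (b), let $g$ vanish on $\{1,\dots,m\}^d$. If $g$ vanishes on the empty string, it is stale on the point mass. Otherwise take a longest string $x$ over $\{1,\dots,m\}$ with $g(x)=1$. Then $g$ has loss $1$ on $P_x$, and its excess loss is $1/(m+1)>\varepsilon$.

Lemma 4 with $n=m^d$ gives both bounds.

**Part 2.** We use the net theorem [23]: for any distribution and any set system of VC dimension at most $v$, some $m\le cv\varepsilon^{-1}\ln(2/\varepsilon)$ points meet every set of mass above $\varepsilon/2$.

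In each phase keep a stack of classes, starting with $\mathcal H$, and deploy $g_V$ for the top class $V$. While $g_V$ is stale, take a net under $\mathcal D_t$ for the sets
$$\{(x,y):h(x)=y\ne g_V(x)\},\qquad h\in V,$$
which have VC dimension at most $v$. Replace $V$ by the non-empty classes $V_{x,y}$, where $(x,y)$ runs through the net points misclassified by $g_V$.

A model with excess loss at most $\alpha+\varepsilon/2$ throughout the phase always stays in some class on the stack. So the stack is never empty. By (1), at most $1+m+\dots+m^d\le(m+1)^d$ classes are created in a phase, and this bounds its number of retrainings.

**Part 3.** For $d=\infty$ use Theorem 1. Otherwise $r\ge1$, so Section A.5 provides a trap of size $\Omega(1/\varepsilon)$, and Lemma 4 applies. $\square$

### A.7 Proof of Theorem 4

**Upper bound.** If $g_V\notin\mathcal H$, its graph is unrealizable. So there is a set of at most $k$ points on which $g_V$ differs from every member of $\mathcal H$.

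Treat such a $V$ as stale in Algorithm 1. In its move, draw $x$ uniformly from these points and put $y=1-g_V(x)$. Each $h\in V$ is retained with probability at least $\beta/k$. The proof in Section A.3 now applies with $\min\{\varepsilon,1/k\}$ in place of $\varepsilon$ in the choice of $\beta$ and $\theta$.

**Lower bound.** For $d=\infty$ use Theorem 1. If $k=\infty$, one of two cases occurs.

In the first case there are arbitrarily large finite minimal unrealizable sets $\{z_1,\dots,z_n\}$. Let $V_i$ consist of the members of $\mathcal H$ that are correct on all $z_j$ with $j\ne i$, and let $\mathcal P=\emptyset$. This is a trap for proper policies, since no proper model is correct on all $z_i$. Lemma 4 gives $\rho_{\rm prop}\ge H_n-1$ for arbitrarily large $n$.

In the second case there is an unrealizable set $\{z_1,z_2,\dots\}$ all of whose finite subsets are realizable. Fix a proper policy. After any stream, there is an $m$ such that its current model errs on one of $z_1,\dots,z_m$ with probability at least $1/2$. Append these $m$ point masses and repeat. Each resulting stream has $K_0=1$, and $\mathbb EN$ is unbounded. $\square$

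### A.8 Proof of Lemma 2

Let $\mathcal F_t$ be generated by $(Z_s,Z'_s)_{s\le t}$.

**A guiding candidate.** Define a random candidate $e^*$ step by step, and write $g_t^*=g_t^{e^*}$. The symbol $e_t^*$ is given by the first rule that applies:

- $3$, if $t<T$ and $h_{t+1}\ne h_t$;
- $1$, if $g_t^*(X_t)\ne h_t(X_t)$;
- $2$, if $g_t^*(X'_t)\ne h_t(X'_t)$;
- $0$, otherwise.

The class held by $e^*$ at time $t$ contains $h_t$. By (1), $e^*$ has at most $K(d+1)$ non-zero symbols, so $p(e^*)\ge\frac14(3T)^{-K(d+1)}$. We will use only $\Gamma\ge\ln(3T)$ and the following facts.

- (G1) The symbols $e_1^*,\dots,e_{t-1}^*$ and the model $g_t^*$ are $\mathcal F_{t-1}$-measurable.
- (G2) $\ln(1/p(e^*))\le2\Gamma$.
- (G3) In all but at most $\Gamma$ steps, $g_t^*$ and $h_t$ have the same loss on $Z_t$ and on $Z'_t$.

For a finite class with a general loss, replace the non-zero symbols by the instructions "switch to $h$", each of prior probability $1/(|\mathcal H|T)$, and start from a fixed member of $\mathcal H$. A candidate with at most $K$ non-zero symbols uses $h_t$ at every $t\ge2$. It satisfies (G1)–(G3) with $\Gamma=K\ln(3|\mathcal H|T)$. The rest of this section and Section A.9 apply to both cases.

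**Lower bound on the baseline.** Taking $Q=\mathcal D_t$ in the definition of $\delta_t$ gives $\bar b_t=\mathbb E_{\mathcal D_t}f_t+\delta_t\ge\mathcal L_t^*$.

**Upper bound on the baseline.** Since $b_t\le2$, we may assume $\Gamma\le T$. We have $|\gamma_t(e)|\le2$ and $\sum_e\pi_t(e)\gamma_t(e)=0$. By the definition of $\pi_t$, the sum
$$\sum_{e,\eta}2\eta\,p(e)\prod_{s\le t}\big(1+\eta\gamma_s(e)\big)$$
therefore does not change with $t$, and it equals $1$ at $t=0$. Its terms are positive, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence, for all $e$ and $\eta$ simultaneously,
$$\sum_t\gamma_t(e)\le4\eta T+\frac1\eta\ln\frac1{2\eta\,p(e)}.$$
Choose $\eta$ between $\frac18\sqrt{\Gamma/T}$ and $\frac14\sqrt{\Gamma/T}$. Then $\ln(1/(2\eta))\le\ln(3T)\le\Gamma$, and (G2) gives $\sum_t\gamma_t(e^*)\le25\sqrt{\Gamma T}$.

By the choice of $Q_t$, we have $\delta_t\le\mathcal L_{Q_t}(h_t)-\mathbb E_{Q_t}f_t+1/T$. Consequently
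$$\mathbb Eb_t-\mathcal L_t(h_t)\le\mathbb E\big[f_t(Z_t)-f_t(Z'_t)-\ell(h_t,Z_t)+\ell(h_t,Z_t')\big]+1/T.$$
By (G3), the bracket equals $\gamma_t(e^*)$ in all but $\Gamma$ steps, and exceeds it by at most $2$ in those steps. Summing over $t$ bounds $\sum_t(\mathbb Eb_t-\mathcal L_t(h_t))$ by $25\sqrt{\Gamma T}+2\Gamma+1\le28\sqrt{\Gamma T}$. Adding $C$ proves the lemma. $\square$

### A.9 Proof of Theorem 5

Write $\Psi=\Psi_{T+1}$, $\Psi_0=\Psi_1=4$ and $B_0=B_1$. Both $\Psi_t$ and $B_t$ are $\mathcal F_{t-1}$-measurable. Since $0\le\Psi_{t+1}-\Psi_t\le\ln2$, we have $B_t\ge2$ and $B_t\le B_{t-1}\le2B_t$. Moreover $|\xi_t(e)|\le2$ and $0\le U_t(e)<B_t$.

**Step 1: the total weight stays large.** In this step $U_t$ and $\xi_t$ refer to $e^*$, and $A_t$ is the indicator that $e^*$ raises an alarm at time $t$. The update rule gives
$$A_t+\frac{U_t^2}{B_t^2}\le\frac{(U_{t-1}+\xi_t)^2}{B_t^2}\le\frac{U_{t-1}^2}{B_{t-1}^2}+\frac{\Psi_t-\Psi_{t-1}}4+\frac{2U_{t-1}\xi_t}{B_t^2}+\frac4{B_t^2}.$$
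The second inequality uses $B_{t-1}^2/B_t^2=\Psi_t/\Psi_{t-1}$, $U_{t-1}<B_{t-1}$ and $\Psi_{t-1}\ge4$. Since $\sum_t4/B_t^2\le\Psi/4$, summation yields
$$\sum_tA_t\le\frac\Psi2+\sum_t\frac{2U_{t-1}\xi_t}{B_t^2}.\tag{3}$$

Let $\omega_t$ be the probability, given $\mathcal F_{t-1}$, that $g_t^*$ and $h_t$ have different losses on $Z_t$. By (G3), $\mathbb E\sum_t\omega_t\le\Gamma$. By (G1) and Lemma 2,
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\mathcal L_t(g_t^*)-\bar b_t\le\Delta_t(h_t)+\omega_t.$$
The factor $2U_{t-1}/B_t^2$ is $\mathcal F_{t-1}$-measurable and non-negative. It is at most $4/B_t\le\min\{2,\sqrt{\Psi/T}\}$. Taking expectations in (3) therefore gives
$$\mathbb E\sum_tA_t\le\tfrac12\mathbb E\Psi+C\,\mathbb E\sqrt{\Psi/T}+2\Gamma\le\tfrac34\mathbb E\Psi+C^2/T+2\Gamma.$$

The total weight is at least the weight of $e^*$, so (G2) gives $\Psi\le4+2\Gamma+\sum_tA_t$. As $\Psi$ is bounded, we can rearrange and obtain
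$$\mathbb E\Psi\le16+16\Gamma+4C^2/T.\tag{4}$$

**Step 2: retrainings.** The examples and all weights are independent of the coins used to choose the followed candidates. Condition on $\mathcal F_T$. By Lemma 3, $E_t$ has law $w_t/|w_t|$. Let $a_t$ be the conditional probability that $E_t$ raises an alarm at time $t$. It is then killed with probability $1/2$, so
$$a_t\le2(\Psi_{t+1}-\Psi_t).\tag{5}$$

The ratio $w_t(e)/p(e)$ does not depend on the symbol $e_t$. Hence the $t$-th symbol of $E_t$ is non-zero with probability $1/T$. If this symbol is zero and $E_t$ raises no alarm, the deployed model does not change. Thus $\mathbb EN\le1+2\,\mathbb E\Psi$, and (4) gives the bound on $\mathbb EN$.

**Step 3: regret.** Let $\xi_t^\circ=\xi_t(E_t)$ and $m_t=\mathcal L_t(g_t)-\bar b_t-\xi_t^\circ$. Then
$$\Delta_t(g_t)=(\bar b_t-\mathcal L_t^*)+m_t+\xi_t^\circ.$$
We bound the three terms on all intervals at once.

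The first term is non-negative. Its sum over any interval is at most its sum over the stream, whose expectation is at most $C+28\sqrt{\Gamma T}$ by Lemma 2.

The $m_t$ are martingale differences for the filtration that also records the coins used so far, and $|m_t|\le4$. Doob's $L^2$ inequality gives $\mathbb E\max_I\sum_{t\in I}m_t\le16\sqrt T$.

For the third term, cut the interval after every alarm of the followed candidate. On a resulting piece $[s,t]$ one candidate $e$ is followed, and it raises no alarm at times $s,\dots,t-1$. At these times $U_j(e)\ge U_{j-1}(e)+\xi_j(e)$, so
$$\sum_{j=s}^t\xi_j^\circ\le U_{t-1}(e)+\xi_t(e)\le B_{t-1}+2\le3B_t.$$
Every piece except possibly the last ends with an alarm. With (5),
$$\mathbb E\max_I\sum_{t\in I}\xi_t^\circ\le3B_1+3\,\mathbb E\sum_ta_tB_t\le6\sqrt T+24\sqrt T\;\mathbb E\sum_t\frac{\Psi_{t+1}-\Psi_t}{\sqrt{\Psi_t}}.$$
Each summand is at most $3(\sqrt{\Psi_{t+1}}-\sqrt{\Psi_t})$, so the last sum is at most $3\sqrt\Psi$. By Jensen's inequality and (4), the right side is $O(\sqrt{\Gamma T}+C)$. Adding the three bounds proves the theorem. $\square$

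### A.10 Proof of Theorem 6

Unused time steps are filled with uniformly random labels, on which every model has excess loss zero.

**Part 1.** This adapts the construction of [4]. Let $n=\lfloor T/(Kd)\rfloor\ge T/(2Kd)$. In each of $K$ segments, follow an independent uniformly random path of a complete depth-$d$ decision tree with non-empty leaf classes. Repeat each point on the path for a block of $n$ steps.

For the regret bound, show the label on the path with probability $1/2+\tau$, where $\tau=1/(8\sqrt n)$. A model that realizes the path is optimal throughout its segment, so $K_0\le K$. The two possible laws of a block have Kullback–Leibler divergence at most $16n\tau^2=1/4$. By Pinsker's inequality, each prediction differs from the label on the path with probability at least $1/4$. Such a prediction has excess loss $2\tau$, and the other prediction has excess loss zero. On average over the streams,
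$$R\ge Kdn\tau/2\ge\sqrt{KdT}/23.$$

For the bound on retrainings, show the labels without noise. The model used in the first step of a block is wrong with probability $1/2$. If it is wrong, then it is replaced within the block or the block has total excess loss $n$. On average, $\mathbb EN+R/n\ge Kd/2$, and $R\le T/8$ gives $R/n\le Kd/4$.

If $d=\infty$, one noise-free random path of length $T$ gives $R\ge T/2$.

**Part 2.** Let $m=\lfloor(T/(KdR_0))^{1/4}\rfloor$. The bound is trivial unless $m\ge2$.

For a string $x$ of length less than $d$, let $V_i$ consist of the models $h_a$ with $a$ extending $xi$, and let $z_i=(xi,0)$, for $i=1,\dots,m$. Let $P$ be uniform on $(x1,1),\dots,(xm,1)$. All members of the $V_i$ are optimal on $P$. A model that is correct on all $z_i$ has excess loss $1/m$ on $P$.

Present the stages of Lemma 4 for these data, starting at the empty string and continuing at the surviving child, for $d$ levels. Repeat this independently $K$ times. Then $K_0\le K$, and there are at most $Kdm$ stages with at most $m$ distributions each. Hold each distribution for $m^2R_0$ steps. The total length is at most $Kdm^4R_0\le T$.

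Call a stage a *hit* if the model used in its first step has excess loss at least $1/m$ on one of its distributions. As in Lemma 4, the expected number of hits is at least $Kd(H_m-1)$.

A hit without a retraining inside the stage produces an interval of total excess loss at least $mR_0$. By Markov's inequality, the probability that any such interval exists is at most $1/m$. On average over the streams, therefore,
$$\mathbb EN\ge Kd(H_m-1)-\frac{Kdm}{m}\ge Kd\Big(\frac14\ln\frac T{KdR_0}-2\Big).\qquad\square$$
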